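# Debiased Inference by Repeated Data Splitting with Large and Unstable Selected Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Repeated data splitting (R-Split) estimates a treatment effect by selecting covariates on one part of the sample, refitting on the other, and averaging over random splits. Wang, He and Xu (2020) proved that it is asymptotically normal when the selected models have size $o(n)$ and obey two high-level stability conditions. We remove one of these conditions and weaken the other. We also allow the models to use any fixed fraction below one of the refitting degrees of freedom, provided that two splits share $o(n)$ covariates. In this regime R-Split can attain the oracle variance while cross-estimation loses an arbitrarily large factor. We then prove the required stability and overlap properties for a Lasso whose penalties receive independent exponential perturbations of size $\rho\gg n^{-1/2}$. The result holds for every penalty level and every dimension, without selection consistency or an irrepresentable condition. The scale $n^{-1/2}$ is sharp: at or below it, and in particular for the ordinary Lasso, the limit can be non-normal. When the under-fitting bias is negligible, a simple standard error gives valid confidence intervals.

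**Keywords:** Bagging; Post selection inference; Proportional asymptotics; Randomized Lasso.

## 1 Introduction

Observational studies often record more potential confounders than a regression can accommodate, so a model has to be selected before a treatment effect is estimated. We study inference on $\alpha$ from independent and identically distributed observations satisfying

$$Y_i=\alpha D_i+g(W_i)+\varepsilon_i,\qquad \mathbb E(\varepsilon_i\mid D_i,W_i)=0,\qquad i=1,\dots,n.\tag{1.1}$$

Here $D_i$ is the treatment, and $g(W_i)$ is to be approximated using a subset of the covariates $X_i\in\mathbb R^p$, which are known functions of $W_i$.

Selecting and refitting on the same data creates an over-fitting bias. Wang, He and Xu (2020), henceforth WHX, avoid this bias by splitting the sample, and recover efficiency by averaging over many splits. Their Theorem 1 shows that the resulting R-Split estimator is asymptotically linear and normal. Besides negligible under-fitting, it has three requirements on the selection rule. Every selected model has size $o(n)$ (their Assumption 2). A sum of $n$ leave-one-out remainders is $o_P(\sqrt n)$ (their Assumption 3). The averaged first row of the inverse Gram matrix is within $o_P(1/\sqrt{\log p})$, in $\ell_1$ norm, of a vector independent of the errors (their Assumption 4).

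Related work relies on similar or stronger conditions. Guo et al. (2023) and Vazquez and Nan (2023) carry conditions of this type over to generalized linear models. Fei et al. (2019) assume selection consistency, and Fei and Li (2021) assume that active and inactive covariates are independent. For general split-sample estimators, Fava (2025) treats fitted scores with a deterministic limit. Fava (2026) obtains normality of cross-fitted averages from replace-one stability and a locality condition. These results do not cover a Lasso that keeps selecting noise-driven covariates in a general correlated design, nor least squares refits whose dimension is proportional to $n$.

The first part of this paper strengthens the theorem of WHX for an arbitrary selection rule. Under a moment condition on the covariates, we show that their Assumption 3 is unnecessary, and that the convergence in their Assumption 4 is needed only in prediction norm and at no particular rate. With further regularity of the design, the bound $o(n)$ on the size of each model can be replaced by the same bound on the *intersection* of two models. A large refit is noisy, but averaging cancels this noise when the models overlap little. LeJeune et al. (2020) studied a related effect on prediction risk for subsets drawn independently of the data. Here each model is selected with observations on which other models are refitted.

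The second part turns the remaining stability and overlap conditions into conclusions. An example shows that this cannot be done for the ordinary Lasso, even with strong signals and a well-conditioned Gaussian design. It can be done once independent exponential variables with mean $\rho$ are added to the penalties, and $\sqrt n\rho\to\infty$ is necessary and sufficient over the class that we consider. The perturbation can therefore be negligible relative to the customary penalty level $\sqrt{\log p/n}$.

Random penalty weights were used for support recovery by Meinshausen and Bühlmann (2010), and randomized selection was used for conditional inference by Tian and Taylor (2018). Zhao et al. (2021) justified post-Lasso inference under conditions that make the whole selected set deterministic with high probability. Our argument lets the selected set remain random and stabilizes only the one function of it that matters for $\alpha$.

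Section 2 introduces the estimator and the example. Section 3 contains the general theorem, and Section 4 treats the Lasso. Section 5 compares R-Split with cross-estimation, and Section 6 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2 Non-normality after repeated splitting

### 2.1 Notations

Let $Z_i=(D_i,X_i^{\mathrm T})^{\mathrm T}$, with coordinates $0,1,\dots,p$, and let $e_0$ be the unit vector of the treatment coordinate. Write $\Sigma=\mathbb E(Z_iZ_i^{\mathrm T})$ and $\|u\|_\Sigma^2=u^{\mathrm T}\Sigma u$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For $M\subseteq\{1,\dots,p\}$, let $Z_{i,M}$ and $\Sigma_M$ be the sub-vector and sub-matrix indexed by $\{0\}\cup M$. Define

$$\theta_M=\Sigma_M^{-1}e_0,$$

padded with zeros to lie in $\mathbb R^{p+1}$. In a correctly specified small model $M$, the least squares estimator of $\alpha$ has influence function $\theta_M^{\mathrm T}Z_i\varepsilon_i$. We call $\mathcal Z=\{(D_i,W_i)\}_{i=1}^n$ the design and put $\boldsymbol g=(g(W_i))_{i=1}^n$.

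A split consists of a uniformly random set $T_2$ of size $n_2=rn$ and its complement $T_1$ of size $n_1$. Let $V_i=1(i\in T_2)$ and $\omega=(V,U)$, where $U$ is any additional randomness, independent of $V$ and of the data. The selected model $\widehat M=\widehat M_\omega$ is a function of $\omega$ and $\{(Y_i,Z_i):i\in T_1\}$. We write $\mathbb E_*$ for expectation over $\omega$ given the data, and $\omega'$ for an independent copy of $\omega$.

Let $\widehat D_\omega$ be the residual from regressing $D$ on $X_{\widehat M}$ within $T_2$, padded with zeros on $T_1$. Set $w_\omega=\widehat D_\omega/\|\widehat D_\omega\|^2$, with $w_\omega=0$ if $\widehat D_\omega=0$. The refitted coefficient of $D$ is $w_\omega^{\mathrm T}Y$. With $B$ independent splits, the R-Split estimator is

$$\widetilde\alpha=\widetilde w^{\mathrm T}Y,\qquad \widetilde w=\frac1B\sum_{b=1}^Bw_{\omega_b}.$$

When $B=\infty$, averages over splits mean $\mathbb E_*$. We have

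$$\widetilde\alpha-\alpha=\widetilde w^{\mathrm T}\varepsilon+\widetilde b,\qquad \widetilde b=\widetilde w^{\mathrm T}(\alpha D+\boldsymbol g)-\alpha.$$

The term $\widetilde b$ is the under-fitting bias. It vanishes if $g(W)=X^{\mathrm T}\beta$ and every refit has full rank and contains $M_0=\operatorname{supp}(\beta)$.

The distribution of the data, the dimension and all tuning parameters may depend on $n$. Positive constants $c,C$ do not, and may change from line to line.

### 2.2 An example with the Lasso

Let $\widehat s_j^{\,2}=n_1^{-1}\sum_{i\in T_1}X_{ij}^2$, and discard any covariate with $\widehat s_j=0$. Consider the model $\widehat M=\operatorname{supp}(\widehat\beta)$ selected by

$$(\widehat a,\widehat\beta)\in\arg\min_{a,b}\ \frac1{2n_1}\sum_{i\in T_1}(Y_i-aD_i-X_i^{\mathrm T}b)^2+\sum_{j=1}^p\lambda_j\widehat s_j|b_j|,\qquad \lambda_j=\lambda+\rho U_j.\tag{2.1}$$

Here $\lambda,\rho\ge0$ are nonrandom, and the $U_j$ are independent standard exponential variables, drawn afresh in each split. The choice $\rho=0$ is the ordinary standardized Lasso with the treatment unpenalized.

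**Example 1.** Let $D,X_1,X_2,F,\varepsilon$ be independent standard normal variables, and let

$$X_3=(X_1+X_2+D+F)/2,\qquad Y=\alpha D+X_1+X_2+\varepsilon.$$

**Proposition 1.** *In Example 1, fix $r\in(0,1)$. Suppose that $B\to\infty$, $\lambda\to0$, $\sqrt n\lambda\to\infty$ and $\sqrt{n_1}\rho\to\rho_0\in[0,\infty)$. Then $\sqrt n\,\widetilde b=o_P(1)$, and $\sqrt n(\widetilde\alpha-\alpha)$ converges to a distribution that is not symmetric about any point.*

The limit is thus neither normal nor a scale mixture of centered normals. The active covariates are selected with probability tending to one. However, the errors decide whether $X_3$ is selected, and this decision changes $\theta_{\widehat M}$ by a fixed amount. Bühlmann and Yu (2002) found a similar effect for bagged hard thresholds, and He and Yan (2026) give non-normal limits for cross-fitted tests.

## 3 Repeated data splitting with large models

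### 3.1 A standard error for R-Split

Let $Q_\omega$ be the residual projection for the regression on $(D,X_{\widehat M})$ within $T_2$, padded with zeros. We use

$$\widehat\sigma_n^2=n\|\widetilde w\|^2\,\widehat\sigma_\varepsilon^2,\qquad \widehat\sigma_\varepsilon^2=\frac1B\sum_{b=1}^B\frac{\|Q_{\omega_b}Y\|^2}{\operatorname{tr}Q_{\omega_b}}.\tag{3.1}$$

The second quantity is the refitted variance estimator of Fan et al. (2012). In the first, the weights are averaged before they are squared, so that the standard error reflects the cancellation between splits.

### 3.2 Theoretical investigation for a general selection rule

**Assumption 1.** (a) $\mathbb E(\varepsilon_i^2\mid D_i,W_i)=\sigma_\varepsilon^2$ is a positive constant, and $\mathbb E(\varepsilon_i^4\mid D_i,W_i)\le C$. (b) $\mathbb ED_i^2\le C$, and $\mathbb E(u^{\mathrm T}Z_i)^8\le C\|u\|_\Sigma^8$ for all $u$.

**Assumption 2.** (a) The ratio $r\in(0,1)$ is fixed, and $|\widehat M|\le s\le\kappa n_2$ for a constant $\kappa<1$. (b) For $|M|\le s$, the matrix $\Sigma_M$ is nonsingular and $\|\theta_M\|_\Sigma\le C$. (c) $B\to\infty$, and either $\log B=o(n)$ or $n\mathbb E\|w_\omega\|^2\le C$. In the latter case $B=\infty$ is allowed.

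**Assumption 3.** Either $s=o(n)$, or the following three conditions hold.

(a) With $x=\Sigma_M^{-1/2}Z_{1,M}$, we have $\mathbb E|x^{\mathrm T}Ax-\operatorname{tr}A|=o(n)$, uniformly over $|M|\le s$ and $0\preceq A\preceq I$.

(b) All eigenvalues of $\Sigma$ are at least $c$, and all but $o(n)$ of them are at most $C$.

(c) $\mathbb E|\widehat M_\omega\cap\widehat M_{\omega'}|=o(n)$.

**Assumption 4.** There is a $\mathcal Z$-measurable vector $\eta_n$ such that $\|\mathbb E_*\theta_{\widehat M}-\eta_n\|_\Sigma=o_P(1)$.

**Assumption 5.** $\sqrt n\,\widetilde b=o_P(1)$ and $B^{-1}\sum_b\|Q_{\omega_b}\boldsymbol g\|^2=o_P(n)$.

**Theorem 1 (Asymptotic normality with large models).** *Let*

$$a_i=Z_i^{\mathrm T}\mathbb E(\theta_{\widehat M}\mid\mathcal Z,V_i=1),\qquad \widetilde\sigma_n^2=\frac{\sigma_\varepsilon^2}{n}\sum_{i=1}^na_i^2.$$

*Under Assumptions 1–4,*

$$\sqrt n(\widetilde\alpha-\alpha-\widetilde b)=\frac1{\sqrt n}\sum_{i=1}^na_i\varepsilon_i+o_P(1),\qquad \widetilde\sigma_n^{-1}\sqrt n(\widetilde\alpha-\alpha-\widetilde b)\rightsquigarrow N(0,1).\tag{3.2}$$

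*If $\eta_n$ is nonrandom, then $a_i$ can be replaced by $\eta_n^{\mathrm T}Z_i$, and $\widetilde\sigma_n^2=\sigma_\varepsilon^2\|\eta_n\|_\Sigma^2+o_P(1)$. Under Assumptions 1–5, $\widehat\sigma_n/\widetilde\sigma_n\to1$ in probability and*

$$\widehat\sigma_n^{-1}\sqrt n(\widetilde\alpha-\alpha)\rightsquigarrow N(0,1).\tag{3.3}$$

The theorem has no counterpart of the leave-one-out Assumption 3 of WHX. Our Assumption 4 is the population version of theirs. It requires no rate, and its norm is dominated by the $\ell_1$ norm when the covariates are bounded. If $s=o(n)$, the sample and population versions of $\theta_{\widehat M}$ differ by $o_P(1)$ in this norm. Their condition, with a design-measurable $\eta_n$, then implies ours whenever the norms of the sample versions are uniformly integrable; see the end of Section S.2.

Assumption 3(c) replaces the restriction to small models. Although $|\widehat M|/n_2$ may be close to one, the variance in (3.2) contains no degrees-of-freedom factor. Section 5 shows that Assumption 3(c) cannot be dropped. Assumption 3(a) is a weak form of the quadratic form condition of Bai and Zhou (2008), and Assumption 3(b) admits equicorrelated and factor designs.

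Assumption 1(b) takes the place of bounded covariates; neither condition implies the other. Assumption 2(b) says that the treatment is not nearly a linear function of $s$ covariates. The errors need four moments only. The number of splits may diverge arbitrarily slowly, and for Gaussian designs $B=\infty$ is allowed by the formula for the mean of an inverse Wishart matrix. The first part of Assumption 5 is the under-fitting condition of WHX, and the second is used only to estimate $\sigma_\varepsilon^2$.

## 4 A revisit to Lasso selection

### 4.1 The role of the perturbation

In (2.1), covariate $j$ is selected when a score computed without it exceeds $\lambda_j$. The errors move this score by an amount of order $n^{-1/2}$, whatever the design. If $\rho\gg n^{-1/2}$, any given covariate is therefore unlikely to be near its threshold. Many covariates may still be near theirs, and one change in the selected set can trigger others. The next theorem shows that the combined effect on $\theta_{\widehat M}$ is nevertheless small.

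### 4.2 Theoretical investigation of the perturbed Lasso

**Assumption 6.** The eigenvalues of $\Sigma$ lie in a fixed interval $[\ell,L]\subset(0,\infty)$, and $\mathbb ED_i^8\le C$. The vector $X_i$ is a linear transformation of independent variables with mean zero, variance one and eighth moments at most $C$.

**Assumption 7.** Given $(D_i,W_i)$, the error has constant variance $\sigma_\varepsilon^2>0$ and satisfies the Poincaré inequality $\operatorname{Var}f(\varepsilon_i)\le K\,\mathbb Ef'(\varepsilon_i)^2$ for all locally Lipschitz $f$, with a fixed $K$.

**Theorem 2 (R-Split with the perturbed Lasso).** *Let $\widehat M$ be selected by (2.1), and put $\mu^2=\mathbb E(Y_i-\alpha D_i)^2$. Under Assumptions 6 and 7, for all $n$, $p$, $\lambda\ge0$ and $\rho>0$, we have $|\widehat M|\le n_1$ almost surely, and*

$$\mathbb E\big\|\theta_{\widehat M}-\mathbb E(\theta_{\widehat M}\mid\mathcal Z,\omega)\big\|_\Sigma^2\le\frac{6L^3}{\ell^4}\Big(\frac K{n_1\rho^2}\Big)^{1/3},\tag{4.1}$$

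$$\mathbb E|\widehat M_\omega\cap\widehat M_{\omega'}|\le3n_1\Big(\frac{\mu^2}{n_1\rho^2}\Big)^{1/3}.\tag{4.2}$$

*Suppose further that $r\in(1/2,1)$ is fixed, $\mu^2\le C$, Assumption 2(c) holds and $\sqrt n\rho\to\infty$. Then Assumptions 1–4 hold for every sequence of dimensions $p$ and penalty levels $\lambda$. Hence (3.2) holds, and so does (3.3) under Assumption 5.*

Conclusion (3.2) now involves no assumption on the behavior of the selected model. Assumption 6 allows a binary treatment with a nonlinear propensity score. Assumption 7 holds for Gaussian, Laplace, uniform and logistic errors.

The condition $r>1/2$, which includes the value $0.7$ used by WHX, serves only to bound the model size. For $r\le1/2$, one may truncate $\widehat M$ to $\kappa n_2$ covariates, provided that truncation occurs with probability tending to zero. Indeed, $\theta_M$ is bounded and truncation cannot increase an overlap.

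The condition $\sqrt n\rho\to\infty$ is necessary over this class. If it fails, Proposition 1 applies along a subsequence to a model satisfying all the other hypotheses. Its limit is asymmetric, whereas (3.2) permits only scale mixtures of centered normal limits.

Under a standard signal strength condition, the under-fitting assumption can be verified as well.

**Corollary 1.** *Let $Z_i\sim N(0,\Sigma)$ with eigenvalues in $[\ell,L]$, let $\varepsilon_i\sim N(0,\sigma_\varepsilon^2)$ be independent of the design, and let $g(W)=X^{\mathrm T}\beta$ with $s_0=|M_0|\ge1$. Fix $r\in(1/2,1)$. Suppose that $B\to\infty$, $B\le p$, $\sqrt n\rho\to\infty$, $\lambda\ge5\sigma_\varepsilon\sqrt{\log p/n_1}$, and*

$$\Lambda_n:=\sqrt{s_0}\,(\lambda+\rho\log B)\to0,\qquad \min_{j\in M_0}|\beta_j|/\Lambda_n\to\infty.$$

*Then (3.3) holds.*

When $B$ and $\sqrt n\rho$ diverge slowly, the corollary allows $s_0=o(n/\log p)$. It requires no sparsity in the regression of $D$ on $X$.

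## 5 Comparison between R-Split and cross-estimation

WHX show that R-Split has smaller variance than cross-estimation, which averages refits over disjoint folds. Theorem 1 lets us measure the gain when the models are large. We first give a condition under which the variance of R-Split is explicit.

**Proposition 2.** *Suppose that the eigenvalues of $\Sigma$ lie in $[\ell,L]$. For any selection rule and any nonrandom model $M^*$,*

$$\mathbb E\|\theta_{\widehat M}-\theta_{M^*}\|_\Sigma^2\le\frac{L^3}{\ell^4}\max_j\mathbb P(j\in\widehat M\,\triangle\,M^*).$$

Take $M^*=M_0$. If each covariate separately is misclassified with uniformly vanishing probability, then Assumption 4 holds with $\eta_n=\theta_{M_0}$. Under the other assumptions of Theorem 1, R-Split then has the oracle variance $\sigma_\varepsilon^2(\Sigma_{M_0}^{-1})_{00}$. This can happen even when every selected model contains a number of inactive covariates proportional to $n$.

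**Example 2.** Let $Z_i\sim N(0,I)$, and let $Y_i=\varepsilon_i\sim N(0,1)$ be independent of $Z_i$. Take $r=1/2$, $\kappa\in(0,1)$, $B\to\infty$ and $p/n\to\infty$. Select the $s=\lfloor\kappa n_2\rfloor$ covariates with the largest values of $|\sum_{i\in T_1}X_{ij}Y_i|$. If $\widetilde\alpha_{\rm cv}$ is the two-fold cross-estimator with the same selection rule, then

$$\sqrt n(\widetilde\alpha-\alpha)\rightsquigarrow N(0,1),\qquad \sqrt n(\widetilde\alpha_{\rm cv}-\alpha)\rightsquigarrow N\Big(0,\frac1{1-\kappa}\Big).\tag{5.1}$$

The variance ratio is unbounded as $\kappa\uparrow1$.

The same data show that the overlap condition is needed. Suppose instead that every split selects one fixed set $M$ of size $s$. Then $\widetilde w^{\mathrm T}D=1$ and $\widetilde w^{\mathrm T}X_M=0$, so the Gauss–Markov theorem gives $n\|\widetilde w\|^2\ge(1-\kappa/2)^{-1}+o_P(1)$. Given the design, $\sqrt n(\widetilde\alpha-\alpha)$ is exactly $N(0,n\|\widetilde w\|^2)$, whereas $\widetilde\sigma_n^2\to1$. Thus (3.2) fails, although every assumption except 3(c) holds.

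## 6 Concluding remarks

The normal approximation for R-Split does not require small models or a stable selected set. Apart from regularity of the design, it is enough that two splits share few covariates and that the averaged vector $\theta_{\widehat M}$ is insensitive to the errors. A perturbation of the Lasso penalties just above the scale $n^{-1/2}$ provides both properties.

The results have limitations. Inference on $\alpha$ still requires negligible under-fitting, so coverage is not claimed for arbitrarily weak confounders. Theorem 2 needs a bounded condition number and a nonrandom penalty level. Equicorrelated designs and cross-validated penalties fall under Theorem 1, but we have not verified its conditions on the selection rule in those cases.

## Supplementary Materials

Section S.1 collects the lemmas, and Section S.2 proves Theorem 1. Section S.3 proves the results of Section 4, and Section S.4 those of Sections 2.2 and 5.

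### S.1 Useful lemmas

Part (a) of the first lemma is the covariance bound behind the stability of bagging (Soloff et al., 2024). Part (b) uses the damping of high-order Hoeffding components by subsampling, as in Buja and Stuetzle (2006).

**Lemma S.1.** *(a) For any square integrable vector $\phi_\omega\in\mathbb R^{p+1}$,*

$$\frac1n\sum_{i=1}^n\|\mathbb E_*(V_i\phi_\omega)\|_\Sigma^2\le\|\mathbb E_*\phi_\omega\|_\Sigma^2+\frac1n\mathbb E_*\|\phi_\omega\|_\Sigma^2.$$

*(b) Let $d_\omega\in\mathbb R^n$ be supported on $T_2$ and be a function of $(\mathcal Z,\omega,\varepsilon_{T_1})$. Put $\bar d=\mathbb E_*d_\omega$, $x=\mathbb E\|\bar d\|^2$ and $y=\mathbb E\|d_\omega\|^2<\infty$. Then*

$$\mathbb E(\bar d^{\,\mathrm T}\varepsilon)^2\le\sigma_\varepsilon^2\,x\{1+r^{-1}\log(y/x)\},$$

*where the right side is zero if $x=0$.*

*Proof.* (a) Write $\mathbb E_*(V_i\phi_\omega)=r\mathbb E_*\phi_\omega+c_i$, where $c_i=\mathbb E_*\{(V_i-r)\phi_\omega\}$. The $c_i$ sum to zero, so the cross terms cancel. The covariance matrix of $V$ has norm $r(1-r)n/(n-1)\le1$. Bessel's inequality therefore gives $\sum_i\|c_i\|_\Sigma^2\le\mathbb E_*\|\phi_\omega\|_\Sigma^2$.

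(b) Given $\mathcal Z$, the errors are independent. Take the Hoeffding decomposition $d_{\omega,i}=\sum_Ad_{\omega,i,A}$ with respect to them, over $A\subseteq\{1,\dots,n\}$. The component $d_{\omega,i,A}$ vanishes unless $A\subseteq T_1$ and $i\in T_2$. Hence $\bar d_{i,A}=\mathbb E_*d_{\omega,i,A}$ vanishes when $i\in A$. By Cauchy–Schwarz,

$$\bar d_{i,A}^{\,2}\le\mathbb P(A\subseteq T_1)\,\mathbb E_*d_{\omega,i,A}^2\le e^{-r|A|}\,\mathbb E_*d_{\omega,i,A}^2.$$

Thus $\sum_{i,A}\mathbb E\bar d_{i,A}^{\,2}=x$ and $\sum_{i,A}e^{r|A|}\mathbb E\bar d_{i,A}^{\,2}\le y$. Jensen's inequality yields

$$\sum_{i,A}|A|\,\mathbb E\bar d_{i,A}^{\,2}\le\frac xr\log\frac yx.$$

For $i\notin A$, the variable $\varepsilon_i\bar d_{i,A}$ belongs to the Hoeffding space indexed by $A\cup\{i\}$. By orthogonality and Cauchy–Schwarz,

$$\mathbb E(\bar d^{\,\mathrm T}\varepsilon)^2=\sum_{J}\mathbb E\Big(\sum_{i\in J}\varepsilon_i\bar d_{i,J\setminus\{i\}}\Big)^2\le\sigma_\varepsilon^2\sum_{i,A}(|A|+1)\mathbb E\bar d_{i,A}^{\,2}.\qquad\square$$

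For the next two lemmas, suppose that Assumptions 1–3 hold and fix $M$ with $|M|\le s$. Put $m=n_2$, $d=|M|+1$ and $t=\Sigma_M^{-1/2}e_0$, so that $\|t\|\le C$. Let $x_1,\dots,x_m$ be independent copies of $\Sigma_M^{-1/2}Z_{1,M}$. For fixed $\delta\in(0,1)$, define

$$S=\frac1m\sum_{i=1}^mx_ix_i^{\mathrm T},\qquad R=(S+\delta I)^{-1},\qquad R_i=\Big(S-\frac{x_ix_i^{\mathrm T}}m+\delta I\Big)^{-1},\qquad h_i=\frac{x_i^{\mathrm T}R_ix_i}m.$$

All bounds below are uniform in $M$. Constants $C_\delta$ and terms $o(1)$ may depend on $\delta$, while constants $C$ do not. The Sherman–Morrison formula gives

$$Rx_i=\frac{R_ix_i}{1+h_i},\qquad R_i-R=\frac{R_ix_ix_i^{\mathrm T}R_i}{m(1+h_i)}.\tag{S.1}$$

Since $\|R_ix_i\|^2\le mh_i/\delta$, deleting a row changes the trace of a resolvent by at most $1/\delta$. The Efron–Stein inequality gives $\operatorname{Var}(\operatorname{tr}R_i)\le m/\delta^2$.

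Assumption 3(a) holds automatically when $s=o(n)$, because its left side is at most $2d$. Applying it conditionally with $A=\delta R_i$, and combining with the variance bound, we obtain

$$\mathbb E|h_i-\mathbb Eh_i|=o(1).\tag{S.2}$$

The same argument applies if the sum defining $S$ runs over only some of the $m$ rows.

The next lemma uses the small-ball method of Koltchinskii and Mendelson (2015). Chafaï and Tikhomirov (2018) identify the limit of the smallest eigenvalue under related conditions.

**Lemma S.2.** *There is $c_1>0$ such that the event $G=\{\lambda_{\min}(S)\ge c_1\}$ satisfies $\mathbb P(G^c)\le2e^{-cn}$ for all large $n$.*

*Proof.* Let $m_1=\lceil(1+\kappa)m/2\rceil$, $m_2=m-m_1$ and $S'=m^{-1}\sum_{i\le m_1}x_ix_i^{\mathrm T}$. Define $R'$, $R'_i$ and $h_i'$ from $S'$. By (S.1),

$$\sum_{i\le m_1}\frac{h_i'}{1+h_i'}=\operatorname{tr}(S'R')\le d.$$

The ratio $d/m_1$ is bounded away from one. Hence (S.2) implies $\mathbb Eh_1'\le K_0$ for large $n$, where $K_0>0$ does not depend on $\delta$. It follows that $\mathbb E\operatorname{tr}R'\le\mathbb E\operatorname{tr}R_1'\le K_0m$.

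Let $\mathcal L$ be the span of the eigenvectors of $S'$ with eigenvalues at most $\delta$. Then $\dim\mathcal L\le2\delta\operatorname{tr}R'$. By interlacing, replacing one row changes $\dim\mathcal L$ by at most one. The bounded differences inequality gives $\dim\mathcal L\le3K_0\delta m$, except with probability $\exp(-2K_0^2\delta^2m)$. Condition on first $m_1$ rows for which this bound holds.

A unit vector $u$ at distance more than $\sqrt\delta$ from $\mathcal L$ satisfies $u^{\mathrm T}Su\ge\delta^2$. Let $\mathcal T$ be the set of the remaining unit vectors, and let $\varphi(z)=\min(|z|,1)$. Assumption 1(b) and the Paley–Zygmund inequality give $\mathbb E\varphi(x_i^{\mathrm T}u)\ge c_0>0$ for all unit $u$. By symmetrization and contraction,

$$\mathbb E\sup_{u\in\mathcal T}\frac1{m_2}\sum_{i>m_1}\{\mathbb E\varphi(x_i^{\mathrm T}u)-\varphi(x_i^{\mathrm T}u)\}\le2\sqrt{\frac{\dim\mathcal L}{m_2}}+2\sqrt{\frac{\delta d}{m_2}}\le C\sqrt\delta.$$

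Fix $\delta$ so that $C\sqrt\delta\le c_0/4$. By bounded differences, the supremum is at most $c_0/2$, except with probability $e^{-cn}$. On that event, Cauchy–Schwarz gives $u^{\mathrm T}Su\ge(m_2/m)c_0^2/4$ for all $u\in\mathcal T$. $\square$

On $G$, the least squares weights are $x_i^{\mathrm T}S^{-1}t/m$. Let $w_i^\circ$ equal this weight on $G$ and zero otherwise, so that $m\|w^\circ\|^2\le C$. With $\delta\in(0,1)$ again arbitrary, put

$$c_M=(1+\mathbb Eh_1)^{-1},\qquad \zeta=c_M(R-\mathbb ER)t,\qquad \zeta_i=c_M(R_i-\mathbb ER_i)t.$$

**Lemma S.3.** *The following bounds hold.*

*(a) $\mathbb E\{mw_i^\circ-x_i^{\mathrm T}(t+\zeta_i)\}^2\le C\delta^2+o(1)$.*

*(b) $\mathbb E\|\zeta-\zeta_i\|^2\le C_\delta/n$.*

*(c) $\mathbb E(u^{\mathrm T}\zeta)^4\le C_\delta\|u\|^4/n^2$ for every nonrandom $u$.*

*Proof.* (a) By exchangeability, the identity $S^{-1}-R=\delta S^{-1}R$ on $G$, and Lemma S.2,

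$$\mathbb E(mw_i^\circ-x_i^{\mathrm T}Rt)^2=\mathbb E\{1_G\,\delta^2t^{\mathrm T}S^{-1}R^2t+1_{G^c}\,t^{\mathrm T}RSRt\}\le C\delta^2+o(1).$$

Let $f_i=x_i^{\mathrm T}Rt-c_Mx_i^{\mathrm T}R_it$. By (S.1),

$$|f_i|\le|x_i^{\mathrm T}R_it|\min(1,|h_i-\mathbb Eh_i|).$$

The first factor has fourth moment at most $C_\delta$, since $R_i$ is independent of $x_i$. Thus (S.2) gives $\mathbb Ef_i^2=o(1)$. As $x_i$ is isotropic, we also have $\|\mathbb E(x_if_i)\|=o(1)$.

Exchangeability now yields

$$c_M\mathbb ER_it+\mathbb E(x_if_i)=\mathbb E(x_ix_i^{\mathrm T}R)t=\mathbb E(SR)t=t-\delta\,\mathbb ERt.$$

Moreover, $\|\mathbb ER\|\le c_1^{-1}+\delta^{-1}\mathbb P(G^c)$. Hence $\|c_M\mathbb ER_it-t\|\le C\delta+o(1)$. Part (a) follows from

$$x_i^{\mathrm T}Rt=x_i^{\mathrm T}(t+\zeta_i)+x_i^{\mathrm T}(c_M\mathbb ER_it-t)+f_i.$$

(b) By (S.1), $\|(R_i-R)t\|^2\le(x_i^{\mathrm T}R_it)^2/(m\delta)$. Centering and multiplying by $c_M\le1$ cannot increase the second moment.

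(c) Let $\mathbb E_k$ denote expectation given $x_1,\dots,x_k$. The martingale differences of $u^{\mathrm T}Rt$ are $(\mathbb E_k-\mathbb E_{k-1})\{u^{\mathrm T}(R-R_k)t\}$. By (S.1) and Assumption 1(b), each has $L^4$ norm at most

$$\frac2m\|u^{\mathrm T}R_kx_k\|_{L^8}\|x_k^{\mathrm T}R_kt\|_{L^8}\le\frac{C_\delta\|u\|}m.$$

Burkholder's inequality gives $\|u^{\mathrm T}\zeta\|_{L^4}\le C_\delta\|u\|/\sqrt m$. $\square$

### S.2 Proof of Theorem 1

Given $\omega$ and the observations in $T_1$, the model $\widehat M$ is fixed and the rows in $T_2$ are independent draws. Lemmas S.2 and S.3 therefore apply conditionally. Let $G_\omega$ and $w_\omega^\circ$ be the resulting event and weights, and put $\bar w=\mathbb E_*w_\omega^\circ$. Let $\xi_\omega$ and $\xi_\omega^{(i)}$, for $i\in T_2$, be the vectors $\Sigma_{\widehat M}^{-1/2}\zeta$ and $\Sigma_{\widehat M}^{-1/2}\zeta_i$, padded with zeros. Note that $\|\xi_\omega\|_\Sigma=\|\zeta\|\le C_\delta$.

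*Step 1: averaging removes the refitting noise.* We show that

$$\mathbb E\|\mathbb E_*\xi_\omega\|_\Sigma^2=o(1).\tag{S.3}$$

If $s=o(n)$, Lemma S.3(c) gives $\mathbb E\|\zeta\|^2\le C_\delta(s+1)/n$, which suffices.

Otherwise, let $u_1,\dots,u_k$, with $k=o(n)$, be orthonormal eigenvectors of $\Sigma$ for its eigenvalues exceeding $C$. Then

$$\|\mathbb E_*\xi_\omega\|_\Sigma^2\le\sum_{l\le k}\mathbb E_*(u_l^{\mathrm T}\Sigma^{1/2}\xi_\omega)^2+C\|\mathbb E_*\xi_\omega\|^2.$$

The map $\zeta\mapsto\Sigma^{1/2}\xi_\omega$ is a linear isometry determined by $\widehat M$. By Lemma S.3(c), the sum has expectation at most $C_\delta k/n$.

The same lemma and $\lambda_{\min}(\Sigma)\ge c$ give $\mathbb E\sum_j\xi_{\omega,j}^4\le C_\delta/n$. The product $\xi_{\omega,j}\xi_{\omega',j}$ vanishes unless $j\in\{0\}\cup(\widehat M_\omega\cap\widehat M_{\omega'})$. Hölder's inequality, which requires no independence between the two refits, gives

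$$\mathbb E\|\mathbb E_*\xi_\omega\|^2=\mathbb E(\xi_\omega^{\mathrm T}\xi_{\omega'})\le\big(1+\mathbb E|\widehat M_\omega\cap\widehat M_{\omega'}|\big)^{1/2}\Big(\mathbb E\sum_j\xi_{\omega,j}^4\Big)^{1/2}=o(1).$$

This proves (S.3).

*Step 2: the averaged weights are close to functions of the design.* Put $\theta_\omega^\dagger=\mathbb E(\theta_{\widehat M}\mid\mathcal Z,\omega)$, so that $a_i=r^{-1}Z_i^{\mathrm T}\mathbb E_*(V_i\theta_\omega^\dagger)$. Since $\|\theta_{\widehat M}\|_\Sigma\le C$, we may project $\eta_n$ onto the ball of radius $C$ in this norm. The convergence in Assumption 4 then holds in $L^2$. The conditional mean is the best $\mathcal Z$-measurable approximation, so

$$\mathbb E\|\mathbb E_*(\theta_{\widehat M}-\theta_\omega^\dagger)\|_\Sigma^2=o(1).\tag{S.4}$$

By Lemma S.3(a) and Jensen's inequality,

$$n\bar w_i-a_i=r^{-1}Z_i^{\mathrm T}\mathbb E_*\{V_i(\theta_{\widehat M}-\theta_\omega^\dagger+\xi_\omega^{(i)})\}+\Delta_i,\qquad \mathbb E\Delta_i^2\le C\delta^2+o(1).$$

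The vector multiplying $Z_i$ is a function of the observations other than the $i$th. The second moment of its inner product with $Z_i$ is therefore its expected squared $\Sigma$-norm. In that norm, Lemma S.3(b) lets us replace $\xi_\omega^{(i)}$ by $\xi_\omega$.

Now apply Lemma S.1(a) to $\phi_\omega=\theta_{\widehat M}-\theta_\omega^\dagger+\xi_\omega$, and use (S.3) and (S.4). This gives $n^{-1}\sum_i\mathbb E(n\bar w_i-a_i)^2\le C\delta^2+o(1)$. The left side does not depend on $\delta$, so

$$\frac1n\sum_{i=1}^n\mathbb E(n\bar w_i-a_i)^2\to0.\tag{S.5}$$

The vector $\mathbb E(\theta_{\widehat M}\mid\mathcal Z,V_i=1)$ is also independent of $Z_i$, and its $\Sigma$-norm is bounded. Hence $\mathbb Ea_i^4\le C$.

*Step 3: the linear representation.* Apply Lemma S.1(b) with $d_{\omega,i}=\sqrt n(w_{\omega,i}^\circ-V_ia_i/n_2)$. Here $y\le C$, and $x\to0$ by (S.5). Thus

$$\sqrt n\,\bar w^{\mathrm T}\varepsilon=n^{-1/2}\sum_ia_i\varepsilon_i+o_P(1).$$

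It remains to pass from $\bar w$ to $\widetilde w$. Let $\widetilde w^\circ=B^{-1}\sum_bw_{\omega_b}^\circ$. The splits are independent given the data, and $\mathbb E(w_\omega^{\circ\mathrm T}\varepsilon)^2=\sigma_\varepsilon^2\mathbb E\|w_\omega^\circ\|^2\le C/n$. Therefore

$$n\mathbb E\|\widetilde w^\circ-\bar w\|^2+n\mathbb E\{(\widetilde w^\circ-\bar w)^{\mathrm T}\varepsilon\}^2\le C/B.$$

If $\log B=o(n)$, Lemma S.2 gives $\mathbb P(\widetilde w\ne\widetilde w^\circ)\to0$. Under the other alternative in Assumption 2(c),

$$\sqrt n\,\mathbb E\|w_\omega-w_\omega^\circ\|\le C\,\mathbb P(G_\omega^c)^{1/2}\to0,\qquad \mathbb E|(w_\omega-w_\omega^\circ)^{\mathrm T}\varepsilon|\le\sigma_\varepsilon\mathbb E\|w_\omega-w_\omega^\circ\|.$$

In both cases we obtain the representation in (3.2), together with

$$\frac1n\sum_i(n\widetilde w_i-a_i)^2=o_P(1).\tag{S.6}$$

*Step 4: normality.* We have $\bar w^{\mathrm T}D=\mathbb E_*1_{G_\omega}\to1$ in probability, and $\|D\|^2=O_P(n)$. By Cauchy–Schwarz and (S.5), $\widetilde\sigma_n^{-1}=O_P(1)$. Hence $\sum_ia_i^4/(\sum_ia_i^2)^2=O_P(1/n)$. Lyapunov's theorem, applied conditionally on $\mathcal Z$, completes (3.2).

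Suppose that $\eta_n$ is nonrandom. Independence from $Z_i$ and Jensen's inequality give

$$\mathbb E(a_i-\eta_n^{\mathrm T}Z_i)^2\le r^{-2}\mathbb E\|\mathbb E_*\{V_i(\theta_{\widehat M}-\eta_n)\}\|_\Sigma^2.$$

The average over $i$ tends to zero by Lemma S.1(a). Both $a_i$ and $\eta_n^{\mathrm T}Z_i$ are functions of the design, so one can replace the other in (3.2). The expression for $\widetilde\sigma_n^2$ follows from the law of large numbers.

*Step 5: the standard error.* By (S.6), $\sigma_\varepsilon^2n\|\widetilde w\|^2/\widetilde\sigma_n^2\to1$ in probability. Also $\operatorname{tr}Q_\omega\ge cn$ for large $n$. Given $(\mathcal Z,\omega,\varepsilon_{T_1})$, the ratio $\|Q_\omega\varepsilon\|^2/\operatorname{tr}Q_\omega$ has mean $\sigma_\varepsilon^2$ and variance at most $C/n$. Its average over splits thus converges to $\sigma_\varepsilon^2$ in $L^2$.

Since $Q_\omega Y=Q_\omega\varepsilon+Q_\omega\boldsymbol g$, Assumption 5 and the triangle inequality give $\widehat\sigma_\varepsilon\to\sigma_\varepsilon$ in probability. This proves (3.3). $\square$

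For the comparison with WHX in Section 3.2, note that the sample and population versions of $\theta_M$ are at $\Sigma$-distance $\|S^{-1}t-t\|$. On $G$ this is at most $c_1^{-1}\|(S-I)t\|$, and $\mathbb E\|(S-I)t\|^2\le C(s+1)/n$.

### S.3 Proofs for Section 4

#### S.3.1 Two preliminary facts

*A fixed point representation.* Let $\Pi_M$ be the coordinate projection onto $\{0\}\cup M$, and put

$$v_M=(I-\Sigma/L)\theta_M+e_0/L,\qquad q=1-\ell/L.$$

The normal equations are $\Pi_M(\Sigma\theta_M-e_0)=0$, and $\|\theta_M\|\le1/\ell$. Hence

$$\theta_M=\Pi_Mv_M,\qquad \|v_M\|\le1/\ell,\qquad \|I-\Sigma/L\|\le q.\tag{S.7}$$

*A threshold representation.* Work within $T_1$, and rescale each retained column $X_j$ to have squared norm $n_1$. Write $\widehat b$ for a Lasso solution on this scale. By the optimality conditions, the Lasso residual $\widehat u$ is the projection of $Y$ onto the closed convex set

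$$\{u:\ D^{\mathrm T}u=0,\ |X_j^{\mathrm T}u|\le n_1\lambda_j\text{ for all }j\}.$$

It is therefore unique and $1$-Lipschitz in $Y$. Let $\widehat u^{(j)}$ be the residual when covariate $j$ is deleted from (2.1). Put $\psi_j=|X_j^{\mathrm T}\widehat u^{(j)}|/n_1$, with $\psi_j=0$ for a discarded column. This score does not depend on $U_j$.

If $\psi_j>\lambda_j$, no solution has $\widehat b_j=0$, because its residual would equal $\widehat u^{(j)}$ and violate the $j$th constraint. If $\psi_j<\lambda_j$, then $\widehat u=\widehat u^{(j)}$ and that constraint is slack. In this case the solutions are exactly those of the problem without covariate $j$.

For $\rho>0$, ties have probability zero. Almost surely, all solutions then have the same support, and

$$\widehat M=\{j:\psi_j>\lambda_j\};\qquad\text{on }\{\lambda_j>\psi_j\},\ \widehat M\text{ equals a model not involving }U_j.\tag{S.8}$$

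Some Lasso solution has linearly independent active columns (Tibshirani, 2013), so $|\widehat M|\le n_1$.

#### S.3.2 Proof of Theorem 2

*Proof of (4.1).* Let $\mathcal F=\sigma(\mathcal Z,\omega)$, and write

$$\theta=\theta_{\widehat M},\qquad v=v_{\widehat M},\qquad \bar v=\mathbb E(v\mid\mathcal F),\qquad \bar\psi_j=\mathbb E(\psi_j\mid\mathcal F).$$

Put $\Gamma^2=\mathbb E\|\theta-\mathbb E(\theta\mid\mathcal F)\|^2$. By the definition of $v_M$ and (S.7), $\mathbb E\|v-\bar v\|^2\le q^2\Gamma^2$.

Fix $h>0$. For $j\ge1$, define the events

$$A_j=\{|\psi_j-\bar\psi_j|>h\},\qquad N_j=\{\psi_j<\lambda_j\le\psi_j+2h\}.$$

Define an $\mathcal F$-measurable vector $z$ by $z_0=\bar v_0$ and $z_j=\bar v_j1(\lambda_j\le\bar\psi_j+h)$. We claim that almost surely

$$|\theta_j-z_j|\le|v_j-\bar v_j|+|\bar v_j|1_{A_j}+|v_j|1_{N_j}.\tag{S.9}$$

There are four cases.

1. If $j\in\widehat M$ and $\lambda_j\le\bar\psi_j+h$, the left side is $|v_j-\bar v_j|$.
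2. If $j\in\widehat M$ and $\lambda_j>\bar\psi_j+h$, the left side is $|v_j|$, and $A_j$ occurs.
3. If $j\notin\widehat M$ and $\lambda_j>\bar\psi_j+h$, the left side is zero.
4. If $j\notin\widehat M$ and $\lambda_j\le\bar\psi_j+h$, the left side is $|\bar v_j|$, and $A_j$ or $N_j$ occurs.

The triangle inequality gives (S.9) in each case. For the treatment coordinate, $\theta_0-z_0=v_0-\bar v_0$.

Given $\mathcal F$, the score $\psi_j$ is an $n_1^{-1/2}$-Lipschitz function of the errors. The Poincaré inequality tensorizes, so $\operatorname{Var}(\psi_j\mid\mathcal F)\le\tau^2:=K/n_1$. By Chebyshev's inequality,

$$\mathbb E\sum_j\bar v_j^21_{A_j}\le\frac{\tau^2}{\ell^2h^2}.$$

For the last term of (S.9) we use the memoryless property, as in the analysis of perturbed leaders by Kalai and Vempala (2005). Condition on everything except $U_j$. The hazard rate of $\lambda_j$ is at most $1/\rho$, so the conditional probability of $N_j$ is at most $2h/\rho$ times that of $\{\lambda_j>\psi_j\}$. By (S.8), $v$ is constant on the latter event. Therefore

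$$\mathbb E\sum_jv_j^21_{N_j}\le\frac{2h}\rho\,\mathbb E\sum_jv_j^21(\lambda_j>\psi_j)\le\frac{2h}{\rho\ell^2}.$$

Since $\Gamma^2\le\mathbb E\|\theta-z\|^2$, Minkowski's inequality gives

$$\Gamma\le q\Gamma+\ell^{-1}\big(\tau/h+\sqrt{2h/\rho}\big).$$

Taking $h=(\tau^2\rho)^{1/3}$ yields $\Gamma\le(1+\sqrt2)L\ell^{-2}(\tau/\rho)^{1/3}$. As $\|\cdot\|_\Sigma^2\le L\|\cdot\|^2$, this proves (4.1).

*Proof of (4.2).* The vector $\widehat u$ is also the residual of the problem without covariate $j$, applied to the response $Y-X_j\widehat b_j$. Hence $\|\widehat u-\widehat u^{(j)}\|\le\sqrt{n_1}|\widehat b_j|$, and so $\psi_j\le\lambda_j+|\widehat b_j|$.

Condition on the data, on $\omega'$, and on all of $\omega$ except $U_j$. The event

$$\{\lambda_j\le h\}\cup\{\psi_j-h\le\lambda_j<\psi_j\}$$

has conditional probability at most $2h/\rho$. Outside it, $j\in\widehat M_\omega$ implies $\lambda_j>h$ and $|\widehat b_j|>h$. Summing over the at most $n_1$ indices $j\in\widehat M_{\omega'}$, we get

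$$\mathbb E|\widehat M_\omega\cap\widehat M_{\omega'}|\le\frac{2n_1h}\rho+\mathbb E\#\{j:\lambda_j>h,\ |\widehat b_j|>h\}.\tag{S.10}$$

Comparing the objective with its value at $(a,b)=(\alpha,0)$ gives $\mathbb E\sum_j\lambda_j|\widehat b_j|\le\mu^2/2$. The last term in (S.10) is thus at most $\mu^2/(2h^2)$. The choice $h=(\mu^2\rho/n_1)^{1/3}$ proves (4.2).

*Verification of Assumptions 1–4.* The Poincaré inequality bounds the fourth moment of the errors. Rosenthal's inequality gives $\|u^{\mathrm T}Z_i\|_{L^8}\le C\|u\|\le C\|u\|_\Sigma$, so Assumption 1 holds. Assumption 2 holds with $s=n_1$ and $\kappa=(1-r)/r$, because $\|\theta_M\|_\Sigma^2\le1/\ell$.

For Assumption 3(a), write $x^{\mathrm T}Ax=Z_1^{\mathrm T}A'Z_1$, where $\|A'\|\le1/\ell$ and $\operatorname{rank}A'\le s+1$. The terms containing $D_1$ have bounded $L^1$ norm. The remaining term is a quadratic form in independent variables. Its matrix has bounded norm and rank at most $s+1$, so its variance is at most $C(s+1)$.

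Assumption 3(b) is immediate, and (4.2) gives 3(c). Finally, (4.1) and Jensen's inequality give Assumption 4 with $\eta_n=\mathbb E(\theta_{\widehat M}\mid\mathcal Z)$. $\square$

#### S.3.3 Proof of Corollary 1

The hypotheses imply $s_0\log p=o(n)$. Standardize all columns within $T_1$, including $D$, and call the resulting matrix $\widetilde Z$. The following hold for a single split, except with probability $o(1/B)$.

First, all column scales lie in $[\sqrt{\ell/2},\sqrt{2L}]$, and $\|\widetilde Z^{\mathrm T}\varepsilon\|_\infty/n_1\le\lambda/2$. This follows from chi-squared and Gaussian tail bounds.

Second, $\|U_{M_0}\|\le4\sqrt{s_0}\log B$. Indeed, Jensen's inequality gives $\mathbb E(\|U_{M_0}\|/\sqrt{s_0})^k\le k!$ for $k\ge2$, so $\mathbb E\exp\{\|U_{M_0}\|/(2\sqrt{s_0})\}\le3$.

Third, for all $u$,

$$n_1^{-1/2}\|\widetilde Zu\|\ge c\|u\|-C\sqrt{\log p/n}\,\|u\|_1.$$

Before standardization, Theorem 1 of Raskutti et al. (2010) gives this inequality for Gaussian designs with spectrum in $[\ell,L]$, with probability at least $1-Ce^{-cn}$. The bounds on the scales transfer it to $\widetilde Z$.

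Let $\Delta$ be the Lasso estimation error on the standardized scale. On these events, comparison of the objective with its value at the true parameter gives

$$\frac{\|\widetilde Z\Delta\|^2}{2n_1}+\frac\lambda2\|\Delta\|_1\le\lambda|\Delta_0|+\sum_{j\in M_0}(\lambda+\lambda_j)|\Delta_j|\le C\Lambda_n\|\Delta\|.$$

Thus $\sqrt{\log p/n}\,\|\Delta\|_1\le C\Lambda_n\|\Delta\|$. Since $\Lambda_n\to0$, the third event yields $\|\Delta\|\le C\Lambda_n$. Consequently all $B$ selected models contain $M_0$ with probability tending to one, and Assumption 5 holds.

In Theorem 2, the bound on $\mu^2$ was used only for Assumption 3(c). Take $h=n^{-1/2}$ in (S.10) instead. The count in that display never exceeds $n_1$, and it is at most $s_0+Cn\Lambda_n^2=o(n)$ with probability tending to one. Hence Assumption 3(c) holds, and Theorem 1 applies. $\square$

### S.4 Proofs for Sections 2.2 and 5

#### S.4.1 Proof of Proposition 1

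When the Gram matrix on $T_1$ is close to $\Sigma$, the optimality conditions bound the Lasso error by

$$C\Big(\Big\|n_1^{-1}\sum_{i\in T_1}Z_i\varepsilon_i\Big\|+\max_j\lambda_j\Big).$$

This holds both with and without $X_3$. Both fits are therefore consistent, and their coefficients on $X_1$ and $X_2$ are positive except with probability $o(1/n)$. Given the training data, $\|w_\omega\|\|\boldsymbol g_{T_2}\|$ has bounded expectation. It follows that $\sqrt n\,\mathbb E|\widetilde b|\to0$.

Let $\widehat u^{(3)}$ be the residual without $X_3$. With probability tending to one, it satisfies $D^{\mathrm T}\widehat u^{(3)}=0$ and $X_j^{\mathrm T}\widehat u^{(3)}=n_1\widehat s_j\lambda_j$ for $j=1,2$. Hence

$$\frac{2X_3^{\mathrm T}\widehat u^{(3)}}{\sqrt{n_1}}=\sqrt{n_1}(\widehat s_1\lambda_1+\widehat s_2\lambda_2)+\frac1{\sqrt{n_1}}\sum_{i\in T_1}F_i\varepsilon_i+o_P(1).$$

This quantity is positive with probability tending to one. Covariate $3$ is selected exactly when its absolute value exceeds $2\sqrt{n_1}\widehat s_3\lambda_3$. Also $\sqrt n(\widehat s_j-1)\lambda_j=o_P(1)$. With $\Xi=2U_3-U_1-U_2$, the indicator $1(3\in\widehat M)$ therefore equals

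$$J_\omega=1\Big(n_1^{-1/2}\sum_{i\in T_1}F_i\varepsilon_i>\rho_0\Xi\Big)$$

with probability tending to one.

We have $\theta_{\{1,2\}}^{\mathrm T}Z=D$ and $\theta_{\{1,2,3\}}^{\mathrm T}Z=D-F$. Thus

$$\sqrt n\,w_\omega^{\mathrm T}\varepsilon=\frac{\sqrt n}{n_2}\sum_{i\in T_2}(D_i-J_\omega F_i)\varepsilon_i+o_P(1).$$

The left side and the leading term are bounded in $L^2$. The remainder therefore tends to zero in $L^1$ and stays negligible under $\mathbb E_*$. The same bound shows that replacing the average of $B$ splits by $\mathbb E_*$ costs $O_P(B^{-1/2})$.

Put

$$G_n=\frac1{\sqrt n}\sum_iF_i\varepsilon_i,\qquad N_n=\frac{\sum_i(V_i-r)F_i\varepsilon_i}{\sqrt{nr(1-r)}}.$$

Then

$$\frac{\sqrt n}{n_2}\sum_{i\in T_2}F_i\varepsilon_i=G_n+\sqrt{\frac{1-r}r}\,N_n,\qquad \frac1{\sqrt{n_1}}\sum_{i\in T_1}F_i\varepsilon_i=\sqrt{1-r}\,G_n-\sqrt r\,N_n.$$

For almost every data sequence, the central limit theorem for sampling without replacement gives $N_n\rightsquigarrow N\sim N(0,1)$ conditionally, and $\mathbb E_*N_n^2$ is bounded. With $N$ independent of $\Xi$, define the continuous function

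$$H(x)=\mathbb E\Big[\Big(x+\sqrt{\tfrac{1-r}r}\,N\Big)1\big(\sqrt r\,N+\rho_0\Xi<\sqrt{1-r}\,x\big)\Big].$$

By uniform integrability, the corresponding conditional expectation with $N_n$ in place of $N$ converges to $H(x)$ along every sequence $x_n\to x$. The convergence is thus locally uniform, and

$$\sqrt n(\widetilde\alpha-\alpha)\rightsquigarrow T=G'-H(G),$$

where $G$ and $G'$ are independent standard normal variables.

Markov's inequality for $|\sqrt rN+\rho_0\Xi|$ gives $|H(x)-\max(x,0)|\le C$. For $t>0$, it follows that

$$\mathbb Ee^{tT}\le e^{t^2/2+Ct},\qquad \mathbb Ee^{-tT}\ge e^{t^2-Ct}.$$

Letting $t\to\infty$ rules out symmetry about any point. $\square$

#### S.4.2 Proof of Proposition 2

By (S.7),

$$\theta_{\widehat M}-\theta_{M^*}=\Pi_{\widehat M}(v_{\widehat M}-v_{M^*})+(\Pi_{\widehat M}-\Pi_{M^*})v_{M^*}.$$

The first term has norm at most $q\|\theta_{\widehat M}-\theta_{M^*}\|$. Hence

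$$\|\theta_{\widehat M}-\theta_{M^*}\|^2\le(L/\ell)^2\sum_jv_{M^*,j}^2\,1(j\in\widehat M\,\triangle\,M^*).$$

Take expectations, and use $\|v_{M^*}\|\le1/\ell$ and $\|\cdot\|_\Sigma^2\le L\|\cdot\|^2$. $\square$

#### S.4.3 Proof of (5.1)

Here $\theta_M=e_0$ for every $M$, and $\widetilde b=0$. For the first limit, only Assumption 3(c) needs checking.

Condition on $Y$ and on two splits. Put $G_j=\sum_{i\in T_1}X_{ij}Y_i/\|Y_{T_1}\|$, and define $G_j'$ in the same way from the second split. The pairs $(G_j,G_j')$ are independent standard bivariate normal vectors. Their common correlation tends to $1/2$ in probability.

Choose $t_n$ so that $p\,\mathbb P(|G_1|>t_n)=2s$. Since $p/n\to\infty$, we have $t_n\to\infty$. With probability tending to one, at least $s$ absolute scores exceed $t_n$ in each split. The overlap is then at most the number of $j$ for which both absolute scores exceed $t_n$. This number has conditional mean

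$$2s\,\mathbb P\big(|G_1'|>t_n\ \big|\ |G_1|>t_n\big)=o_P(s),$$

by the tail independence of the bivariate normal distribution. The overlap never exceeds $s$, so its expectation is $o(n)$.

For cross-estimation, neither selected model depends on $D$. Let $P_k$ be the residual projection for the selected covariates on fold $k$. The estimate from that fold is $D^{\mathrm T}P_k\varepsilon/D^{\mathrm T}P_kD$. Given $(X,\varepsilon)$, the two numerators are independent centered normal variables with variances $\varepsilon^{\mathrm T}P_k\varepsilon$. Each of these variances, and each denominator, has a $\chi^2_{n_2-s}$ distribution. Therefore $\sqrt n\,\widetilde\alpha_{\rm cv}$ is asymptotically normal with variance $\lim n/\{2(n_2-s)\}=1/(1-\kappa)$. $\square$
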